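# Workload Turnover of All-Time Feasible CPU Scheduling over a Network of Computing Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An all-time feasible scheduler can be obeyed while it is still running, but then every intermediate change of a CPU share has to be carried out. We compare the total change, called the turnover, with the initial $\ell_1$ distance to the optimum. The scheduler is the log-quantized Laplacian-gradient dynamics of Doostmohammadian, Gabidullina and Rabiee. On a fixed undirected network with arbitrary weights, ideal links and $n$ equal servers with quadratic costs, the worst ratio is of order $\log n$. For nonlinear dynamics we prove a bound on the speed that holds for every monotone nonlinearity. It gives a ratio $O(\log^2 n)$, uniformly in the quantization level, when the link weights and cost curvatures have polynomial range. An example with box penalties shows that the exponent of the logarithm in our general bound cannot be lowered below $3/2$. On switching networks, the worst ratio for equal servers rises to exactly $n-1$. Log-scale quantization brings it back to logarithmic order when the marginal costs are nonnegative.

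**Highlights**

- The law of a reversible Markov chain started at $o$ travels an $\ell_1$ distance of at most $3\sqrt3\ln(1/\pi_o)$.
- An $\ell_1$ smoothing estimate holds on every connected graph, without homogeneity or continuity of the nonlinearity.
- Worst-case examples separate the effects of penalties, switching and quantization.

*Keywords:* resource scheduling, path length, nonlinear diffusion, logarithmic quantization

## 1. Introduction

Networked computing centers can divide a workload by exchanging marginal costs with their neighbours. Doostmohammadian, Gabidullina and Rabiee [1] run such a scheduler alongside a learning algorithm, allowing box penalties, log-quantized messages and switching links. They emphasize that resources match demand at every instant, so each intermediate allocation can be put to use. Using these allocations has a cost, since a server may take on work only to give it up again. This raises the question of *how much workload the scheduler reassigns in total, compared with one direct move to the optimum*.

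Work on this family of schedulers has concentrated on feasibility and convergence time [2, 3, 4]. In diffusive load balancing, the net flow is known to be $\ell_2$-minimal [5], and the accumulated link differences are bounded through the inverse spectral gap [6]. Euclidean path lengths of gradient flows are studied in [7]. The bounds there grow as the square root of the condition number for strongly convex costs, and as the square root of its logarithm for quadratics. Converting them to $\ell_1$ loses a power of $n$.

For linear dynamics, entropy controls motion in total variation [8] and the temporal Fisher information [9]. Applied on dyadic time intervals, the bound in [9] gives logarithmic turnover when the weights have polynomial range, but it deteriorates as that range grows. Related logarithmic bounds hold for electrical flows [10, 11]. For nonlinear diffusions, estimates of the form $\|\dot x(t)\|_1=O(1/t)$ are classical under homogeneity [12] or structural conditions on the nonlinearity [13]; see [14] for power laws on graphs. Quantized and penalized marginal costs do not satisfy these conditions. On switching networks, finiteness of the total motion is known for linear consensus [15, 16]. To our knowledge, no polylogarithmic turnover bound was available for the nonlinear scheduler.

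Our contributions are the following. Theorem 1 gives the optimal order for linear dynamics, with no dependence on the graph or its weights. Theorem 2, the main result, is a speed estimate for arbitrary node-dependent monotone nonlinearities. Theorem 3 turns it into a squared-logarithmic turnover bound, and Theorem 4 treats switching networks. All four come with lower bounds. Those for Theorems 2 and 3 leave a gap of about half a power of the logarithm.

*Paper Organization:* Section 2 defines the turnover and Section 3 recalls the scheduler. Section 4 proves the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes.

*Notations:* $e_i$ is the $i$-th unit vector, $u^\pm=\max\{\pm u,0\}$, and $\operatorname{osc}u=\max_iu_i-\min_iu_i$. Scalar functions, maxima and inequalities act on vectors coordinatewise. The letters $c,C$ denote positive absolute constants.

## 2. Problem Formulation

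The scheduling problem on $n\ge2$ nodes is
$$\min_x\ \sum_{i=1}^nF_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=b,\tag{1}$$
where $F_i$ is the CPU cost of node $i$, including any penalty for its box constraints.

**Assumption 1.** Each $F_i:\mathbb R\to\mathbb R$ is differentiable and strictly convex, and (1) has a minimizer $x^*$.

Write $\lambda_i=F_i'(x_i)$ for the marginal costs. At $x^*$ they share a value $\lambda^*$. For a feasible trajectory, the *turnover* and the *initial imbalance* are
$$\mathcal T=\int_0^\infty\|\dot x(t)\|_1\,dt,\qquad d=\|x(0)-x^*\|_1 .$$
A central scheduler reaches the optimum with turnover $d$, and cannot do better.

**Remark 1.** Turnover counts changes of CPU shares and does not count traffic on the communication links. The learning variables of [1] do not enter its scheduling equation, so they are omitted here.

### 2.1. CPU Scheduling Model

The *quadratic model* of [1] is
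$$F_i(x_i)=\frac{(x_i-b_i)^2}{2\kappa_i},\tag{2}$$
with capacities $\kappa_i>0$. Put $\kappa=\sum_i\kappa_i$ and $\pi_i=\kappa_i/\kappa$. The standard box penalty adds a multiple of the squared constraint violation.

Costs have *condition number* $\chi=M/\mu$ if all difference quotients of all $F_i'$ lie in $[\mu,M]$, with $\mu>0$. This covers (2) with or without the standard penalty.

### 2.2. Algebraic Graph Theory

**Assumption 2.** The weights $w_{ij}=w_{ji}\ge0$ define a connected graph at every time. They are either *fixed* or *switching*. Switching weights are piecewise constant, with finitely many changes in each bounded interval.

Define the Laplacian and its energy by
$$(Lf)_i=\sum_jw_{ij}(f_i-f_j),\qquad \mathcal E(f,g)=\langle f,Lg\rangle,\qquad \mathcal E(f)=\mathcal E(f,f).$$
For a fixed network, let $w=\sum_{i<j}w_{ij}$, let $R$ be the largest effective resistance between two nodes, and put $\Theta=wR$. Foster's theorem and a path bound on $R$ give
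$$n-1\le\Theta\le n^3w_{\max}/w_{\min},$$
where $w_{\min}$ is the least positive weight. We also use the standard inequalities
$$\frac{(\operatorname{osc}f)^2}{R}\le\mathcal E(f)\le w(\operatorname{osc}f)^2,\qquad\|Lf\|_1\le2w\operatorname{osc}f.\tag{3}$$

## 3. The Networked Algorithm

### 3.1. Linear Dynamics: Ideal Data-Exchange

With ideal links, the scheduler is $\dot x=-L\lambda$. In model (2), the error $x-x^*$ solves
$$\dot m=-LDm,\qquad D=\operatorname{diag}(1/\kappa_i).\tag{4}$$
This is the forward equation of the Markov chain that jumps from $i$ to $j$ at rate $w_{ij}/\kappa_i$. The chain is reversible with stationary law $\pi$. Every finite irreducible reversible chain in continuous time has this form.

### 3.2. Nonlinear Dynamics: Penalties and Log-Scale Quantization

For $0<\rho\le1$, let
$$q(s)=\operatorname{sgn}(s)\exp\big(\rho\,[\ln|s|/\rho]\big),\qquad q(0)=0,$$
where $[\cdot]$ rounds to the nearest integer. The *thresholds* of $q$ are $0$ and $\pm e^{(k+1/2)\rho}$, $k\in\mathbb Z$. For $\rho=0$, let $q$ be the identity, with no thresholds.

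With $\beta_i=q\circ F_i'$, the scheduler of [1] is
$$\dot x=-Lp,\qquad p_i\in[\beta_i(x_i-),\beta_i(x_i+)]\quad\text{for a.e. }t.\tag{5}$$
The intervals give the usual Filippov interpretation at the jumps, and solutions are locally Lipschitz.

**Lemma 1 (well-posedness).** *Fix a graph, connected or not, and nondecreasing functions $\beta_i:\mathbb R\to\mathbb R$. Each initial state has a unique solution of (5). It preserves $\sum_ix_i$ and depends continuously on the weights. It is a locally uniform limit of solutions for smooth functions $\beta_i$ with $\beta_i'>0$. The $\ell_1$ distance between two solutions is nonincreasing.*

*Proof.* In the smooth case, both the velocity and the difference of two solutions obey an equation
$$\dot v=-LD(t)v,\tag{6}$$
with $D(t)$ continuous, diagonal and positive. Its propagator is column-stochastic, so $\|v\|_1$ is nonincreasing.

In general, mollify $\beta_i$ at scale $\eta$ and add $\eta$ times the identity. The initial speeds, and hence all speeds, stay bounded as $\eta\to0$. A subsequence therefore converges locally uniformly. The limit solves (5), because the right-hand side has a closed graph and convex values. Two solutions with the same initial state satisfy
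$$\tfrac12\tfrac d{dt}\langle x-x',L^\dagger(x-x')\rangle=-\langle x-x',p-p'\rangle\le0,$$
where $L^\dagger$ is the pseudoinverse. This proves uniqueness. The same compactness argument gives continuity in the weights, and the other properties pass to the limit. ∎

Since $x^*$ is an equilibrium, the scheduler satisfies $\|x(t)-x^*\|_1\le d$ at all times.

**Lemma 2 (downhill transfers).** *For almost every $t$, no node with $\dot x_i\ne0$ has $\lambda_i$ at a threshold, and*
$$\dot x=\sum_{i,j}\alpha_{ij}(e_j-e_i),\qquad\alpha_{ij}\ge0,\qquad\sum_{i,j}\alpha_{ij}=\tfrac12\|\dot x\|_1 .$$
*Here $\alpha_{ij}>0$ only if $\dot x_i<0<\dot x_j$ and $q(\lambda_i)>q(\lambda_j)$.*

*Proof.* A Lipschitz function has zero derivative almost everywhere on each level set, and there are countably many thresholds. The flow $w_{ij}(p_i-p_j)^+$ is acyclic. Decompose it into paths from sources to sinks, and let $\alpha_{ij}$ be the amount carried from $i$ to $j$. ∎

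**Remark 2.** For $\rho>0$, every feasible state whose marginal costs lie in one quantization cell is an equilibrium. The exact convergence asserted in [1, Theorem 1] therefore does not hold in general. We do not use it.

## 4. Analysis of Speed and Turnover

### 4.1. Fixed Networks: Linear Dynamics

Let $m(t)$ solve (4) with $m(0)=e_o$, and put $I(t)=\sum_i\dot m_i(t)^2/m_i(t)$ for $t>0$. The first lemma is a time-weighted form of the bound in [9].

**Lemma 3 (Fisher information).** $\displaystyle\int_0^\infty tI(t)\,dt\le\ln(1/\pi_o)$.

*Proof.* Put $u=Dm$. The relative entropy of $m(s)$ with respect to $\pi$ decreases at rate $\sigma(s)=\mathcal E(u,\ln u)$, so $\int_0^\infty\sigma=\ln(1/\pi_o)$.

Fix $t$, and let $g(s)=e^{-(t-s)DL}\big(\dot m(t)/m(t)\big)$. The pairing $\langle g(s),\dot m(s)\rangle=-\mathcal E(g(s),u(s))$ is constant in $s$ and equals $I(t)$. Direct differentiation gives
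$$B(s):=\frac d{ds}\langle m,g^2\rangle=\sum_{i<j}w_{ij}(u_i+u_j)(g_i-g_j)^2,\qquad\int_0^tB\le I(t).$$
Cauchy–Schwarz and the inequality
$$\frac{(u_i-u_j)^2}{u_i+u_j}\le\frac12(u_i-u_j)\ln\frac{u_i}{u_j}$$
yield $I(t)\le\sqrt{B(s)\sigma(s)/2}$. Multiply by $s$, integrate over $[0,t]$, and apply Cauchy–Schwarz again. This gives
$$I(t)\le\frac2{t^4}\int_0^ts^2\sigma(s)\,ds .$$
Multiplying by $t$ and integrating proves the claim. ∎

The next lemma removes the dependence on the weights. Let $T_o$ be the hitting time of $o$, and define
$$k_i(s)=\mathbb P_i(T_o>s),\qquad V(s)=\mathbb P_\pi(T_o\le s).$$
The function $V$ increases from $\pi_o$ to $1$.

**Lemma 4 (returns to the source).** *For $s,t>0$,*
$$\|\dot m(t+s)\|_1\le2\sqrt{I(t)\,(t+s)\,V'(s)/V(s)} .$$

*Proof.* Reversibility and the spectral theorem give $\dot m_o\le0$. Away from $o$, the vector $\dot m$ therefore solves the forward equation of the chain killed at $o$, with a nonpositive source. Since $\dot m$ sums to zero,
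$$\tfrac12\|\dot m(t+s)\|_1=\sum_{i\ne o}\dot m_i(t+s)^+\le\langle\dot m(t)^+,k(s)\rangle\le\sqrt{I(t)G(t,s)},$$
where $G(t,s)=\langle m(t),k(s)\rangle$.

For $i\ne o$ we have $(Lk)_i=-\kappa_ik_i'\ge0$, and hence $(Lk)_o=-\kappa V'$. It follows that
$$\partial_tG=-\langle Dm,Lk\rangle\le m_o(t)V'(s)/\pi_o,\qquad G(0,s)=0 .$$
The stationary chain spends expected time $\pi_o(t+s)$ at $o$ during $[0,t+s]$. By the strong Markov property, this is at least $V(s)\int_0^tm_o$. Thus $G(t,s)\le(t+s)V'(s)/V(s)$. ∎

**Theorem 1 (linear turnover).** *For every finite irreducible reversible chain started at $o$,*
$$\int_0^\infty\|\dot m(t)\|_1\,dt\le3\sqrt3\,\ln(1/\pi_o).$$
*Consequently, in model (2) with $\rho=0$ on any fixed network,*
$$\mathcal T\le3\sqrt3\sum_i|x_i(0)-x_i^*|\ln\frac\kappa{\kappa_i}.$$

*Proof.* Take $t=2s$ in Lemma 4. Then
$$\int_0^\infty\|\dot m\|_1=3\int_0^\infty\|\dot m(3s)\|_1\,ds\le6\sqrt3\Big(\int_0^\infty sI(2s)\,ds\Big)^{1/2}\Big(\int_0^\infty\frac{V'}V\Big)^{1/2}.$$
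The first integral on the right is at most $\frac14\ln(1/\pi_o)$ by Lemma 3, and the second equals $\ln(1/\pi_o)$. The bound on $\mathcal T$ follows by superposition. ∎

### 4.2. Fixed Networks: Nonlinear Dynamics

Superposition is no longer available, so we work with the velocity equation (6) and use no bounds on $D(t)$. We split the velocity into logarithmically many scales and attach a Lyapunov function to each. While these functions change little, a single sign pattern describes most of the motion, which limits back-and-forth reassignment.

**Lemma 5 (maximal inequality).** *Let $\dot f=-D(t)Lf$ on $[0,T]$, with $D$ as in (6) and $\|f(0)\|_\infty\le1$. Put $\overline f=\max_tf(t)$, $\underline f=\min_tf(t)$, and*
$$\eta=\mathcal E(f(0))-\mathcal E(f(T))+\|Lf(0)\|_1-\|Lf(T)\|_1 .$$
*Then, for every $t\in[0,T]$,*
$$\mathcal E(\overline f-f(0))\le\eta,\qquad\mathcal E(\underline f-f(0))\le\eta,\qquad\mathcal E(f(t)-f(0))\le4\eta .$$

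*Proof.* Put $u=-Lf$. Then $\dot f=Du$, the vector $u$ solves (6), and $\frac d{dt}\mathcal E(f)=-2\langle Du,u\rangle$. Define the future rise
$$Z(t)=\max_{s\in[t,T]}f(s)-f(t).$$
It is Lipschitz in $t$, and $0\le Z\le2$ by the maximum principle.

We first show that
$$LZ(t)\le u(t)^+ .\tag{7}$$
If $Z_i(t)=0$, then $(LZ(t))_i\le0$. Otherwise the maximum for node $i$ is attained at some $s>t$. There $\dot f_i(s)\ge0$, so $u_i(s)\ge0$. Moreover $Z(t)\ge f(s)-f(t)$, with equality at $i$. Hence $(LZ(t))_i\le u_i(t)-u_i(s)\le u_i(t)$, which proves (7).

Next, almost everywhere,
$$\tfrac d{dt}u^+=-LDu^+-\sigma\quad\text{with }\sigma\ge0 .$$
Indeed, $\sigma_i=-(LDu^-)_i$ where $u_i>0$, and $\sigma_i=-(LDu^+)_i$ elsewhere. Since $u$ sums to zero,
$$2\int_0^T\|\sigma\|_1=\|u(0)\|_1-\|u(T)\|_1 .$$

Where $u_i>0$, the function $f_i$ is increasing, so $\dot Z_i=-(Du)_i$. Together with (7), this gives
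$$\frac d{dt}\langle u^+,Z\rangle=-\langle Du^+,LZ\rangle-\langle\sigma,Z\rangle+\langle u^+,\dot Z\rangle\ge-2\langle Du,u\rangle-2\|\sigma\|_1 .$$
As $Z(T)=0$, integration yields $\langle u(0)^+,Z(0)\rangle\le\eta$. By (7) again, $\mathcal E(Z(0))\le\eta$, which is the first claim. Replacing $f$ by $-f$ gives the second claim and the bound $\langle u(0)^-,f(0)-\underline f\rangle\le\eta$.

Finally, $\mathcal E(f(t))\le\mathcal E(f(0))$ implies
$$\mathcal E(f(t)-f(0))\le2\langle u(0),f(t)-f(0)\rangle\le4\eta .\qquad∎$$

We now define the scales. The construction is a spectral decomposition by a one-homogeneous gradient flow, in the sense of [17].

Let $v$ sum to zero, and start from $r(0)=v$. While $r(\tau)\ne0$, let $\gamma(\tau)$ equal $\operatorname{sgn}r(\tau)$ on the support of $r(\tau)$, and extend it by $(L\gamma)_i=0$ off that support. Follow
$$dr/d\tau=-L\gamma,$$
recomputing $\gamma$ whenever a coordinate reaches zero. Once $r=0$, put $\gamma=0$.

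The maximum principle gives $|\gamma|\le1$. Hence $(L\gamma)_i\ge0$ where $r_i>0$, and $(L\gamma)_i\le0$ where $r_i<0$. Each coordinate therefore moves monotonically to zero and stays there. While $r\ne0$ it takes both signs, so (3) gives
$$-\frac d{d\tau}\|r\|_1=\mathcal E(\gamma)\in[4/R,\,4w].\tag{8}$$

Fix $\nu>0$ and suppose $\nu\le\|v\|_1\le2\nu$. Put $J=\lceil\log_2(32\Theta)\rceil$ and $\delta_j=2^j\nu/(64w)$ for $0\le j\le J$. Define
$$r^j=r(\delta_j),\qquad g^j=\frac1{\delta_j}\int_0^{\delta_j}\gamma,$$
and, for $j<J$,
$$\phi^j=2g^{j+1}-g^j=\frac1{\delta_j}\int_{\delta_j}^{2\delta_j}\gamma,\qquad y^j=r^j-r^{j+1}=\delta_jL\phi^j .$$
The construction and (8) give the following properties.

- **(P1)** $r^J=0$ and $\|v-r^1\|_1\le\nu/8$. The nonzero entries of $v-r^1$, $r^j$ and $y^j$ have the signs of $v$, and $|y^j|\le|r^j|$.
- **(P2)** $|g^j|\le1$ and $|\phi^j|\le1$. Also $g^j=\operatorname{sgn}v$ on the support of $r^j$, and $\phi^j=\operatorname{sgn}v$ on the support of $r^{j+1}$.
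- **(P3)** $\delta_j\mathcal E(\phi^j)=\langle y^j,\phi^j\rangle\le\|y^j\|_1$.

Put $K_j(v)=\langle g^j,v\rangle-\frac{\delta_j}2\mathcal E(g^j)$. Since $v=r^j+\delta_jLg^j$, every vector $h$ satisfies
$$K_j(v)-\langle h,v\rangle+\tfrac{\delta_j}2\mathcal E(h)=\langle r^j,g^j-h\rangle+\tfrac{\delta_j}2\mathcal E(g^j-h).\tag{9}$$
If $|h|\le1$, both terms on the right are nonnegative. Therefore
$$K_j(v)=\max_{|h|\le1}\big\{\langle h,v\rangle-\tfrac{\delta_j}2\mathcal E(h)\big\}.$$
In particular, $K_j$ is continuous and $0\le K_j(v)\le\|v\|_1$.

**Lemma 6 (common direction).** *Let $v(t)$ be a zero-sum solution of (6) with $\nu\le\|v(t)\|_1\le2\nu$ on $[t_0,t_1]$. Then each $K_j(v(t))$ is nonincreasing. Put $\epsilon_j=K_j(v(t_0))-K_j(v(t_1))$ and $\epsilon=\sum_{j=0}^J\epsilon_j$. If $\epsilon\le\nu/400^2$, there is a single $\theta\in\{-1,0,1\}^n$ with*
$$\langle\theta,v(t)\rangle\ge\tfrac12\|v(t)\|_1\qquad\text{for all }t\in[t_0,t_1].$$

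*Proof.* Write $r^j(t)$, $g^j(t)$, $\phi^j(t)$ and $y^j(t)$ for the objects built from $v(t)$.

*Step 1: backward test functions.* Solve $\dot h^j=DLh^j$ backward from $h^j(t_1)=g^j(t_1)$. Then $|h^j|\le1$, and $\langle h^j,v\rangle$ is constant. On solutions of this backward equation, the form
$$\Delta(h,h')=\mathcal E(h,h')\Big|_{t_0}^{t_1}=2\int_{t_0}^{t_1}\langle DLh,Lh'\rangle$$
is positive semidefinite. Substituting $h=h^j(t)$ in (9) gives
$$\begin{aligned}K_j(v(t))-K_j(v(t_1))={}&\langle r^j(t),g^j(t)-h^j(t)\rangle+\tfrac{\delta_j}2\mathcal E\big(g^j(t)-h^j(t)\big)\\&+\tfrac{\delta_j}2\big[\mathcal E(h^j(t_1))-\mathcal E(h^j(t))\big].\end{aligned}\tag{10}$$
All three terms on the right are nonnegative. The same holds for any terminal time, so $K_j(v(t))$ is nonincreasing. Each of the three terms is therefore at most $\epsilon_j$.

For $0\le j\le J-2$, put $\psi^j=2h^{j+1}-h^j$ and $\zeta_j=\epsilon_j+\epsilon_{j+1}$. The function $\psi^j$ solves the backward equation with terminal value $\phi^j(t_1)$, so $|\psi^j|\le1$. By (10), the triangle inequality and $(2\sqrt{\epsilon_{j+1}}+\sqrt{2\epsilon_j})^2\le6\zeta_j$,
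$$\delta_j\Delta(h^j,h^j)\le2\zeta_j,\qquad\delta_j\Delta(\psi^j,\psi^j)\le6\zeta_j,\qquad\delta_j\mathcal E\big(\phi^j(t)-\psi^j(t)\big)\le6\zeta_j .\tag{11}$$
At every time, (P2) and (10) also give
$$\sum_i|r_i^{j+1}|\,|\operatorname{sgn}v_i-\psi_i^j|=2\langle r^{j+1},g^{j+1}-h^{j+1}\rangle-\langle r^{j+1},g^j-h^j\rangle\le2\epsilon_{j+1}.\tag{12}$$

*Step 2: envelopes.* We apply Lemma 5 to $\psi^j$ in reversed time. By (P1) and (P2),
$$\|L\psi^j(t_1)\|_1=\mathcal E\big(\psi^j(t_1),h^j(t_1)\big).$$
At $t_0$ the corresponding relation holds with "$\ge$", because $|h^j|\le1$. The quantity $\eta$ of Lemma 5 thus satisfies
$$\delta_j\eta\le\delta_j\Delta(\psi^j,\psi^j)+\delta_j\Delta(\psi^j,h^j)\le(6+\sqrt{12})\zeta_j\le10\zeta_j .$$
Let $\Psi$ be either envelope, $\max_t\psi^j(t)$ or $\min_t\psi^j(t)$. Pass from $\phi^j(t)$ to $\Psi$ through $\psi^j(t)$ and $\psi^j(t_1)$. By (11) and Lemma 5,
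$$\sqrt{\delta_j\mathcal E(\phi^j(t)-\Psi)}\le(\sqrt6+2\sqrt{10}+\sqrt{10})\sqrt{\zeta_j}\le12\sqrt{\zeta_j}.$$
Using (P2), (P3) and Cauchy–Schwarz, we obtain at every time
$$\sum_i|y_i^{j+1}|\,|\operatorname{sgn}v_i-\Psi_i|=\delta_{j+1}\mathcal E(\phi^{j+1},\phi^j-\Psi)\le12\sqrt{2\zeta_j\|y^{j+1}\|_1}.\tag{13}$$

*Step 3: the sign pattern.* For each node $i$, let $j(i)$ be the least $j\le J-2$ such that $\psi_i^j$ has no zero on $[t_0,t_1]$. Let $\theta_i$ be the sign of $\psi_i^{j(i)}$. If there is no such index, put $\theta_i=0$.

Fix $t$, and call $i$ *bad* if $v_i(t)\ne0$ and $\theta_i\ne\operatorname{sgn}v_i(t)$. By (P1),
$$|v_i|=|v_i-r_i^1|+\sum_{j=0}^{J-2}|y_i^{j+1}| .$$
Divide the pairs $(i,j)$ with $i$ bad into two classes.

In the first class, $\psi_i^j$ has a zero on $[t_0,t_1]$. One of its two envelopes then differs from $\operatorname{sgn}v_i$ by at least $1$. By (13), Cauchy–Schwarz and $\sum_j\zeta_j\le2\epsilon$, these pairs contribute at most $48\sqrt{\epsilon\|v\|_1}$.

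In the second class, $\psi_i^j$ has no zero. Then $j\ge j(i)$, and $\psi_i^{j(i)}(t)$ has the sign opposite to $v_i(t)$. For a given $i$, these pairs contribute at most $|r_i^{j(i)+1}|$. By (12), their total is at most $2\epsilon$.

Altogether,
$$\sum_{i\text{ bad}}|v_i|\le\frac\nu8+48\sqrt{\epsilon\|v\|_1}+2\epsilon\le\frac14\|v\|_1 .$$
Since $\langle\theta,v\rangle\ge\|v\|_1-2\sum_{i\text{ bad}}|v_i|$, the lemma follows. ∎

**Theorem 2 (universal speed bound).** *On a fixed network, let $\beta_1,\dots,\beta_n$ be arbitrary nondecreasing functions. Every solution of (5) satisfies, for almost every $t>0$,*
$$\|\dot x(t)\|_1\le\frac{C\ln(2\Theta)}t\ \max_{s\le t}\|x(s)-x(0)\|_1 .$$

*Proof.* Suppose first that the $\beta_i$ are smooth with $\beta_i'>0$. Then $v=\dot x$ is a zero-sum solution of (6). Denote the maximum in the statement by $X$.

Consider a subinterval of $[0,t]$ on which $\nu\le\|v\|_1\le2\nu$. There $\sum_jK_j(v)$ is continuous and nonincreasing, with values in $[0,2\nu(J+1)]$. The subinterval therefore splits into at most $2\cdot400^2(J+1)$ pieces to which Lemma 6 applies. On each piece,
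$$\int_{t_0}^{t_1}\|v\|_1\le2\langle\theta,x(t_1)-x(t_0)\rangle\le4X .$$
So the subinterval has length at most $CJX/\nu$.

We may assume $v(t)\neq0$. Since $\|v\|_1$ is nonincreasing, $[0,t]$ is covered by such subintervals with $\nu=2^k\|v(t)\|_1$, one for each $k\ge0$. Summing their lengths gives $t\le2CJX/\|v(t)\|_1$, as required.

This estimate bounds the Lipschitz constant of $x$ on $[t,\infty)$. By Lemma 1, it passes to general $\beta_i$. ∎

**Theorem 3 (nonlinear turnover).** *On a fixed network, with costs of condition number $\chi$ and any $\rho\in[0,1]$,*
$$\mathcal T\le C\ln(2\Theta)\,\ln(2\Theta\chi)\,d .$$

*Proof.* Assume $d>0$. Theorem 2 gives $\|\dot x(t)\|_1\le C\ln(2\Theta)d/t$, so it remains to control very early and very late times. Put $\omega=\operatorname{osc}p$ and $P=\rho|\lambda^*|+Md$.

We have $|p_i-\lambda_i|\le\rho\min\{|p_i|,|\lambda_i|\}$ and $|\lambda_i-\lambda^*|\le Md$. Hence $\omega\le4P$. By (3), the turnover before $T_0=d/(8wP)$ is at most $d$.

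Next we claim that, at almost every time with $\omega>0$,
$$\rho\|p\|_\infty\le2\omega .$$
This is trivial for $\rho=0$. For $\rho>0$, connectivity shows that the maximum and the minimum of $p$ are each attained at a node with $\dot x_i\ne0$. By Lemma 2, they are distinct quantization levels. Thus $\omega\ge(1-e^{-\rho})\|p\|_\infty$, which proves the claim.

Feasibility places $\lambda^*$ between the extreme values of $\lambda$. The claim then gives $\rho|\lambda^*|\le4\omega$ and $\operatorname{osc}\lambda\le5\omega$, so $\|x-x^*\|_1\le5n\omega/\mu$. Combining these with $\|x-x^*\|_1\le d$ yields
$$P\|x-x^*\|_1\le9n\chi d\,\omega .\tag{14}$$

Define
$$\Phi=\sum_i\int_{x_i^*}^{x_i}\big(\beta_i(\xi)-q(\lambda^*)\big)\,d\xi .$$
Convexity and feasibility give $0\le\Phi\le\omega\|x-x^*\|_1\le4Pd$. By (14), $\Phi\le A\omega^2$ with $A=9n\chi d/P$, and this also holds when $\omega=0$. Moreover,
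$$\dot\Phi=-\mathcal E(p)\le-\omega^2/R\le-\Phi/(AR).$$
While $\Phi>0$, we have $\|\dot x\|_1\le2w\omega\le-2\Theta\sqrt A\,\dot\Phi/\sqrt\Phi$. Once $\Phi=0$, the motion stops. Therefore
$$\int_t^\infty\|\dot x\|_1\le4\Theta\sqrt{A\Phi(t)}\le24\,\Theta\sqrt{n\chi}\;d\,e^{-t/(2AR)} .$$
The turnover after $T_1=2AR\ln(24\Theta\sqrt{n\chi})$ is thus at most $d$.

Finally, $T_1/T_0=144\,n\chi\Theta\ln(24\Theta\sqrt{n\chi})$ and $n\le2\Theta$. Integrating the speed bound over $[T_0,T_1]$ completes the proof. ∎

**Remark 3.** Unlike the estimates in [12, 13], Theorem 2 has a constant independent of the nonlinearities. The cost of this generality is the factor $\ln(2\Theta)$, which is $O(\log n)$ on every unweighted graph.

### 4.3. Switching Networks

Part (a) below uses a rank-weighted sum, an idea also found in [15].

**Theorem 4 (switching turnover).** *Consider model (2) on a switching network.*

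*(a) If the capacities are equal, then $\mathcal T\le(n-1)d$ for every $\rho\in[0,1]$.*

*(b) If $\rho>0$ and $\lambda(0)\ge0$, then for arbitrary capacities*
$$\mathcal T\le\frac{3+\ln(\kappa/\kappa_{\min})}\rho\,d .$$

*Proof.* (a) Put $z=x-x^*$ and $S=\sum_{i<j}|z_i-z_j|$. Almost everywhere, $\dot S=\sum_ic_i\dot x_i$ with $c_i=\sum_k\operatorname{sgn}(z_i-z_k)$. Each transfer in Lemma 2 has $z_i>z_j$, and hence $c_i-c_j\ge2$. So $\dot S\le-\|\dot x\|_1$, and $\mathcal T\le S(0)\le(n-1)d$.

(b) We have $\sum_i\kappa_i\lambda_i=\kappa\lambda^*$. If $\lambda^*=0$ then $d=0$, so assume $\lambda^*>0$. For each threshold $\tau$, put
$$E_\tau=\begin{cases}\sum_i\kappa_i(\lambda_i-\tau)^+,&\tau\ge\lambda^*,\\[2pt]\sum_i\kappa_i(\tau-\lambda_i)^+,&\tau<\lambda^*.\end{cases}$$
By Lemma 2, $-\dot E_\tau$ is the sum of the $\alpha_{ij}$ with $\lambda_j<\tau<\lambda_i$. Every transfer crosses a threshold, so $\mathcal T\le2\sum_\tau E_\tau(0)$.

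For $\tau\ge\lambda^*$, we have $E_\tau(0)\le d/2$, and $E_\tau(0)=0$ once $\tau\ge\lambda^*\kappa/\kappa_{\min}$. At most $1+\rho^{-1}\ln(\kappa/\kappa_{\min})$ such thresholds contribute.

For $\tau\le0$, we have $E_\tau(0)=0$. For $0<\tau<\lambda^*$, convexity in $\tau$ then gives $E_\tau(0)\le(\tau/\lambda^*)\,d/2$. These ratios $\tau/\lambda^*$ sum to at most $(1-e^{-\rho})^{-1}\le1+\rho^{-1}$. Adding the contributions and using $\rho\le1$ proves (b). ∎

## 5. Worst-Case Examples

### 5.1. Fixed Networks

**Quadratic costs.** Take $\rho=0$, $b_i=0$ and $x(0)=e_1$, so that $d\le2$. Join node $1$ to each node $k\ge2$ with weight $\eta^k$. As $\eta\to0$, the state at time $\eta^{-k-1/2}$ tends to $\pi$ conditioned on $\{1,\dots,k\}$. This is because those nodes have mixed by then, while the slower links have carried $o(1)$. Summing the distances between consecutive limits gives
$$\sup\frac{\mathcal T}d\ge\sum_{k=2}^n\frac{\kappa_k}{\kappa_1+\dots+\kappa_k}.$$
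This is at least $\ln n-1$ for equal capacities, and at least $(n-1)/2$ for $\kappa_k=2^k$. Both match Theorem 1 up to a constant factor.

**Box penalties.** Put $\Lambda=\ln(2\Theta\chi)$. Theorem 3 gives $\mathcal T/d=O(\Lambda^2)$ in general, and Theorem 1 gives $O(\Lambda)$ for linear dynamics. The standard penalty is already enough to exceed the linear bound.

**Proposition 1.** *There are instances with $\Lambda\to\infty$, $\rho=0$, and costs (2) plus a quadratic penalty for $x_i\ge0$, such that*
$$\mathcal T\ge c\,\Lambda^{3/2}d/\ln\Lambda .$$

*Proof.* Let $k\to\infty$, and put $N=\lfloor k/\ln k\rfloor$, $B=k^6$ and $a_\ell=B^{-2\ell}$. For $1\le\ell\le N$, block $\ell$ consists of the nodes $(\ell,i)$ with $0\le i\le k$. Their marginal costs are
$$F'_{\ell,i}(x)=-3\ell+2^{-i}x-2^kx^- .$$
Join $(\ell,i)$ to $(\ell,i+1)$ with weight $2^ia_\ell$. Join $(\ell,0)$ to every node of every earlier block with weight $Ba_\ell$. Then $n\le k^2$ and $\Lambda\asymp k$. Start from $x(0)=e_{(1,0)}$.

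By the maximum principle, all marginal costs stay in $[-3N,-2]$. Hence the total negative load is always $o(1)$, and every load is at most $2$. The same holds at $x^*$, so $d\le3$.

*The load gathers at $(\ell,0)$.* Put $t_\ell=2/(Ba_\ell)$. For $\ell\ge2$, let $\xi$ be the load vector at which all marginal costs equal $-3(\ell-1)$, and put $E=\|(x-\xi)^+\|_1$. Only earlier blocks contribute to $E$, and $E(0)\le2$.

Every link across this level of marginal cost carries load downward. Node $(\ell,0)$ lies at least $1$ below the level, so $\dot E\le-Ba_\ell$ while $E>0$. Thus the earlier blocks hold no positive load at time $t_\ell$.

Until time $2k/a_\ell$, the links between blocks $\le\ell$ and later blocks carry at most $6k^5/B=o(1)$ in total. Until $t_\ell$, the link from $(\ell,0)$ to $(\ell,1)$ also carries $o(1)$. Therefore, uniformly in $\ell\ge1$,
$$\|x(t_\ell)-e_{(\ell,0)}\|_1=o(1).$$

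*The load travels along block $\ell$.* Let $m(s)$ be the law of the walk on $\{0,\dots,k\}$ started at $0$, with up-rate $1$ and down-rate $1/2$. Define $\tilde x(t)=m(a_\ell(t-t_\ell))$ on block $\ell$. Give each earlier node the load at which its marginal cost equals that of $(\ell,0)$.

These earlier loads are negative. Their total size and total variation are $o(1)$, since $m_0$ is monotone. On $[t_\ell,t_\ell+k/a_\ell]$, both $x$ and $\tilde x$ therefore solve the system restricted to blocks $\le\ell$, up to forcing terms of total $\ell_1$ size $o(1)$. Their difference obeys (6) with this forcing, so it has $\ell_1$ norm $o(1)$ throughout the interval.

By Kolmogorov's maximal inequality, with probability at least $0.9$ the walk stays within $C_0\sqrt k$ of $s/2$ for all $s\le k$, where $C_0$ is absolute. Its laws at times $5C_0\sqrt k$ apart are then at $\ell_1$ distance at least $1.6$. The interval thus contributes at least $c\sqrt k$ to $\mathcal T$. The $N$ intervals are disjoint, so $\mathcal T\ge cN\sqrt k$. ∎

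A single block, observed for $k/2\le s\le k$, also shows that the factor $\ln(2\Theta)$ in Theorem 2 cannot be replaced by $o(\sqrt{\ln\Theta})$.

### 5.2. Switching Networks

Both examples use (2) with $\kappa_i=1$ and $b_i=0$, and activate one link at a time. Adding a weight $\eta$ to every pair restores connectivity. As $\eta\to0$, Lemma 1 and lower semicontinuity of length preserve the lower bounds on $\sup\mathcal T/d$.

**Ideal links.** Start from $(2,1,\dots,1,0)$ and activate the links $(i,i+1)$ cyclically, each with unit weight for unit time. The loads stay ordered and converge to consensus. Only neighbours in the order exchange load, so $\dot S=-\|\dot x\|_1$. Hence $\mathcal T=S(0)=2(n-1)$, while $d=2$. The constant in Theorem 4(a) is therefore exact for $\rho=0$.

**Quantized links.** Suppose $N=\lfloor\rho^{-1}\ln(\rho n/2)\rfloor\ge1$, and note that $N\le n/2$. Give node $0$ the load $1+1/\rho$, give node $k$ the load $e^{-k\rho}$ for $1\le k<N$, and leave the other nodes empty. Then $d\le6/\rho$.

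Pass a total of $1/\rho$, in small parcels, along $0\to1\to\dots\to N-1$, and spread it evenly over the initially empty nodes. Each relay stays in its own quantization cell, and each recipient stays at or below $e^{-N\rho}$. All transfers are thus downhill. Every parcel moves $N$ times, so $\mathcal T/d\ge N/3$. For equal capacities and $\rho\ge n^{-1/2}$, this matches the order $\rho^{-1}\log n$ in Theorem 4(b).

## 6. Conclusions

### 6.1. Concluding Remarks

On a fixed undirected network, carrying out every intermediate allocation costs only a polylogarithmic factor more than one direct move. This holds even when convergence is slow and the messages are discontinuous functions of the state. Switching can make the factor linear in $n$. With nonnegative marginal costs, log-scale quantization prevents this, at the price of the residual error noted in Remark 2.

Symmetry of the weights is essential. On the directed cycle $\dot x_i=x_{i-1}-x_i$, the slowest Fourier mode has speed of order $1/n$ and decay rate of order $1/n^2$. Its turnover ratio is therefore of order $n$.

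### 6.2. Future Directions

We have not determined the optimal exponent of $\Lambda$ for nonlinear dynamics. Theorem 3 and Proposition 1 place it between $3/2$ and $2$. The proof of Theorem 2 uses only equation (6). It does not use the fact that a node returning to an earlier load also returns to its earlier marginal cost, and this may help to close the gap.

## References

[1] M. Doostmohammadian, Z. R. Gabidullina, H. R. Rabiee, Machine learning and CPU (central processing unit) scheduling co-optimization over a network of computing centers, arXiv:2510.25176.

[2] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, J. Optim. Theory Appl. 129 (2006).

[3] A. Cherukuri, J. Cortés, Distributed generator coordination for initialization and anytime optimization in economic dispatch, IEEE Trans. Control Netw. Syst. 2 (2015).

[4] T. T. Doan, A. Olshevsky, Distributed resource allocation on dynamic networks in quadratic time, arXiv:1507.07850.

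[5] R. Diekmann, A. Frommer, B. Monien, Efficient schemes for nearest neighbor load balancing, Parallel Computing 25 (1999).

[6] Y. Rabani, A. Sinclair, R. Wanka, Local divergence of Markov chains and the analysis of iterative load-balancing schemes, FOCS, 1998.

[7] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089.

[8] M. Shkolnikov, Some universal estimates for reversible Markov chains, arXiv:1201.4510.

[9] T. Nishiyama, Y. Hasegawa, Unified speed limits in classical and quantum dynamics via temporal Fisher information, arXiv:2504.04790.

[10] A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, SODA, 2018.

[11] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva, A tight bound on localization of electrical flows, preprint, 2026 (cited from memory for its use of heat-kernel entropy; no proof here depends on it).

[12] P. Bénilan, M. G. Crandall, Regularizing effects of homogeneous evolution equations, in: Contributions to Analysis and Geometry, Johns Hopkins Univ. Press, 1981.

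[13] M. G. Crandall, M. Pierre, Regularizing effects for $u_t+A\varphi(u)=0$ in $L^1$, J. Funct. Anal. 45 (1982).

[14] S. Kräss, R. Zacher, Aronson–Bénilan and Harnack estimates for the discrete porous medium equation, arXiv:2301.07683.

[15] J. M. Hendrickx, J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Trans. Automat. Control 58 (2013).

[16] B. Chazelle, The total $s$-energy of a multiagent system, SIAM J. Control Optim. 49 (2011).

[17] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, D. Cremers, Spectral decompositions using one-homogeneous functionals, SIAM J. Imaging Sci. 9 (2016).
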